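# Persistent Miscoordination of Fictitious Play in Large Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a randomly matched population must be for fictitious play, without a memory factor, to escape the zero-payoff cycles of Fudenberg and Kreps. For every population size $N\ge2$ we construct a symmetric game with $N2^{N-1}$ strategies in which, from an open set of priors and with probability as close to one as we wish, every play pays zero. Meanwhile the mean belief converges to a Nash equilibrium that pays $(N-1)/2N$. We also prove that such examples must be very large. In any game with $n$ strategies and payoffs in $[0,1]$, the long-run average regret of the population is almost surely $O\big(\sqrt{\log n\,\log(nN)/N}\big)$, and persistent miscoordination requires $e^{c\sqrt N}$ strategies. When agents play in randomly assigned roles and keep one record for each role, we find the exact exponential rate: the smallest such game has between $2^{N-1}$ and $N2^{N-1}$ strategies.

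*Keywords:* Fictitious play, miscoordination, learning in large populations, entropy

## 1. Introduction

An agent who learns by fictitious play (FP) counts the actions of her past opponents and best responds to the counts. Her beliefs may converge to an equilibrium while her payoffs do not. Fudenberg & Kreps (1993) showed this in the game of Table 1. Two players with similar priors choose the same action, both change their minds, and they repeat this forever. Each expects $1/2$ and receives $0$.

|   | L | R |
|---|---|---|
| **L** | (0, 0) | (1, 1) |
| **R** | (1, 1) | (0, 0) |

*Table 1: The game of Fudenberg & Kreps (1993).*

The cycle depends on frequent switching. Fudenberg & Levine (1995) and Monderer, Samet & Sela (1997) showed that realized and expected payoffs agree when switches are rare, and in continuous time.

One may hope that a large population has the same effect. Random matching was studied by Hopkins (1999) and, for stochastic FP, by Fudenberg & Takahashi (2011). Perepelitsa (2019) approximated FP with private histories by a transport equation for the density of priors. He proved that in $2\times2$ games like that of Table 1 both the mean belief and the mean best response of this equation converge to the mixed equilibrium. He concluded that a large population coordinates in about half of its plays.

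The equation is derived by assuming that different agents stay independent. In a finite population observed forever, this assumption needs justification. Li & Tewari (2018) proved that best responding to a random sample of the history has no regret if the sample is redrawn every period. They also proved that it can have linear regret against an adaptive opponent if the sample is kept. A randomly matched agent keeps her sample, and her opponents adapt.

In this paper we ask how far Perepelitsa's conclusion about payoffs extends, for the finite process itself and for arbitrary games. Theorem 1 shows that no population size suffices for all games: the cycle can involve all $N$ agents at once. Theorem 2 shows that $N\gg(\log n)^2$ suffices for every game with $n$ strategies and payoffs in $[0,1]$, whatever the priors. We know of no earlier regret bound of this kind for unperturbed FP in a finite population.

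We treat two ways of arranging the plays. One is Perepelitsa's. In the other, the two players have distinct roles and each agent keeps a record for each role. With roles our bounds match, and the worst-case regret vanishes as $N\to\infty$ exactly when $\log n=o(N)$. Without roles a factor $\log n$ separates the bounds, and we have not removed it. We do not treat FP with a memory factor.

The proof uses the fact that a vector of counts has entropy $O(\log t)$ at time $t$. Slow growth of entropy forces approximate invariance under shifts, an idea from the theory of random walks on groups (Kaimanovich & Vershik 1983; Benjamini, Duminil-Copin, Kozma & Yadin 2015). Here the shifts are correlated with the counts, and the work lies in controlling this. With roles we use the conditioning argument of Montanari (2008) and Raghavendra & Tan (2012). Without roles we compare each agent with an outside observer, on whom few agents can have much influence, in the spirit of Al-Najjar & Smorodinsky (2000).

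Section 2 describes the model and relates it to the transport equation. It then gives the example, the lower bound on the size of the game, and a comparison of the two. The entropy estimate is proved in the Appendix.

## 2. The Model

There are $N\ge2$ agents and a symmetric game with $n\ge2$ strategies. Strategy $a$ earns $A_{ac}\in[0,1]$ against strategy $c$. A *record* is a nonzero vector $S_i^t\in\mathbb R^n_+$, and $S_i^0$ is its prior.

Before play $t=0,1,\dots$, each record selects a best response
$$a_i^t\in\arg\max_a\,(AS_i^t)_a .$$
Ties are broken by any rule that depends only on the earlier plays. Then a pair of records $E_t=\{i,j\}$ is drawn, independently of the past, and
$$S_i^{t+1}=S_i^t+e_{a_j^t},\qquad S_j^{t+1}=S_j^t+e_{a_i^t}.\tag{1}$$
Here $e_c$ is a unit vector. The other records do not change. We consider two protocols.

* **Without roles.** Each agent has one record, and $E_t$ is a uniformly random pair. This is the process of Perepelitsa (2019) with memory factor zero and the learning increment scaled to one.
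* **With roles.** Each agent has a row record and a column record. An ordered pair of distinct agents is drawn uniformly, and the row record of the first meets the column record of the second.

In both cases $E_t$ is a uniformly random edge of an $(N-1)$-regular graph on the records. The number of edges is $M=N(N-1)/2$ without roles and $M=N(N-1)$ with roles.

### 2.1. Realized and expected payoffs

Let $\Phi(x)=\max_a(Ax)_a$ for $x\in\mathbb R^n$. Let $U_T$ be the average of the $2T$ payoffs received in the first $T$ plays, and put
$$V_T=\frac1{2T}\sum_i\big(\Phi(S_i^T)-\Phi(S_i^0)\big).$$
If $a$ is a best response to $x$, then $\Phi(x+e_c)\ge\Phi(x)+A_{ac}$. Hence $U_T\le V_T$. Up to $O(1/T)$, the difference $V_T-U_T$ is the average regret per play against the best fixed strategy of each record.

The empirical probabilities of a record are $S_i^T/\|S_i^T\|_1$. Denote their mean over the records by $\Lambda^T$. All records are used with the same asymptotic frequency. So, almost surely and up to $o(1)$, $V_T$ is the mean payoff that the agents expect under their own beliefs. By convexity,
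$$V_T\ge\Phi(\Lambda^T)-o(1).\tag{2}$$

We say that there is **persistent miscoordination** if, from some time on, both players in every play receive $0$, and the strategy that each of them used is no longer a best response after the update (1). This is what happens in the cycle of Fudenberg and Kreps.

### 2.2. Relation to the PDE model

Suppose that the best response is unique almost everywhere. Perepelitsa's equation with memory factor zero is
$$\partial_tf+\operatorname{div}\big(\overline{\rm BR}(t)\,f\big)=0,\qquad \overline{\rm BR}(t)=\int{\rm BR}(x)f(x,t)\,dx .$$
Since $\nabla\Phi=A^{\top}{\rm BR}$ almost everywhere, a smooth, compactly supported solution satisfies
$$\frac d{dt}\int\Phi f\,dx=\overline{\rm BR}\cdot A\,\overline{\rm BR}.$$
The right side is the mean payoff of a random play. This is the population form of the continuous-time identity of Monderer, Samet & Sela (1997). Thus the PDE model predicts $V=U$ in every game, and $V_T-U_T$ measures an error of the model.

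### 2.3. A game in which everyone miscoordinates

The idea is to let every pair of agents run its own copy of the cycle. An agent does not know whom she will meet, so her strategy carries a sign for each possible partner. It also carries a name. Names are not assigned by the rules of the game, so we must show that each agent prefers to keep hers.

Fix an $m$-regular graph on the set of *names* $\{1,\dots,N\}$, with $m\ge1$, and write $\alpha\sim\beta$ for adjacent names. The main case is $m=N-1$. Fix $\eta\in(0,1/2]$.

A strategy is a pair $(\alpha,x)$, consisting of a name $\alpha$ and signs $x_\beta=\pm1$ for $\beta\sim\alpha$. There are $n=N2^m$ strategies. Both players receive
$$
A_{(\alpha,x),(\beta,y)}=\begin{cases}0,&\alpha=\beta,\\ \tfrac12(1-x_\beta y_\alpha),&\alpha\sim\beta,\\ \eta,&\text{otherwise.}\end{cases}\tag{3}
$$
The rows of $A$ are distinct, so the best response is unique almost everywhere.

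Let $b_{\alpha\beta}$ equal $0$, $1/2$ and $\eta$ in the three cases of (3). Every row of this matrix has the sum
$$b=m/2+\eta(N-1-m).$$
For a vector $S$, put $w_\beta(S)=\sum_yS_{(\beta,y)}$ and $z_{\alpha\beta}(S)=\sum_yy_\alpha S_{(\beta,y)}$. Then
$$(AS)_{(\alpha,x)}=\sum_\beta b_{\alpha\beta}w_\beta(S)-\frac12\sum_{\beta\sim\alpha}x_\beta z_{\alpha\beta}(S).\tag{4}$$

Let $\pi_\alpha$ be the uniform distribution on the strategies whose name is not $\alpha$. By (4), a strategy named $\alpha'$ earns $(b-b_{\alpha'\alpha})/(N-1)$ against $\pi_\alpha$. Therefore, against $\pi_\alpha$, every strategy named $\alpha$ beats every strategy with another name by at least $\eta/(N-1)$.

**The priors.** Give each record the name of its owner. In both protocols, the neighbors of a record named $\alpha$ carry each of the other names exactly once. Let the prior of such a record be $\rho\pi_\alpha+\xi$, where $\rho$ is large and $\xi$ is any point of
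$$\Xi_\alpha=\{\xi\in(0,1)^n:\ -1<z_{\alpha\beta}(\xi)<0\ \text{ for all }\beta\sim\alpha\}.$$
This set is open. To see that it is nonempty, set all coordinates to $1/4$, and for each $\beta\sim\alpha$ raise one coordinate $(\beta,y)$ with $y_\alpha=-1$ to $3/4$.

**An auxiliary process.** Put a sign on each edge that joins records with adjacent names. It starts at $+1$ and flips after each play on that edge. Let a record named $\alpha$ play $(\alpha,x)$, where $x_\beta$ is the sign on its edge to the neighbor named $\beta$. Update the records by (1).

The configuration of signs, together with the next edge, is an irreducible finite Markov chain with uniform stationary distribution. By the ergodic theorem, a record $i$ named $\alpha$ satisfies
$$S_i^t=(\rho+\tau t)\pi_\alpha+\xi+\varepsilon_i^t,\qquad\tau=\frac{N-1}M,\qquad\|\varepsilon_i^t\|_1=o(t)\ \text{ almost surely}.\tag{5}$$
The errors $\varepsilon^t_i$ do not depend on $\rho$ or $\xi$. Hence the event
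$$\frac{(\rho+\tau t)\,\eta}{N-1}>n+\|\varepsilon_i^t\|_1\qquad\text{for all }i\text{ and }t\tag{6}$$
has probability tending to one as $\rho\to\infty$.

**On this event the auxiliary process is FP.** By (5) and (6), every best response of a record named $\alpha$ has the name $\alpha$. By (4), its signs are $x_\beta=-\operatorname{sgn}z_{\alpha\beta}(S_i^t)$.

The number $z_{\alpha\beta}(S_i^t)$ starts in $(-1,0)$. It changes only when $i$ meets its neighbor named $\beta$, and then the current sign of their edge is added to it. So it lies in $(-1,0)$ when that sign is $+1$, and in $(0,1)$ when that sign is $-1$. The prescribed strategy is therefore the unique best response at all times.

Two records with adjacent names always show each other the same sign. They receive $0$, and both change their strategies. By (5), the empirical probabilities of a record named $\alpha$ tend to $\pi_\alpha$. Their mean tends to the uniform distribution $\pi$, against which every strategy earns $b/N$. We have proved the following.

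**Theorem 1.** *Consider the game (3), with $n=N2^m$ strategies, under either protocol. For every $\delta>0$ there is a product of nonempty open sets of priors from which, with probability at least $1-\delta$, the mean $\Lambda^T$ converges to the symmetric Nash equilibrium $\pi$ and*
$$U_T\to U=\eta\,\frac{N-1-m}{N-1},\qquad V_T\to U+\frac m{2(N-1)} .$$
*If $m=N-1$, then on the same event every play pays $0$ and there is persistent miscoordination, although the equilibrium pays $(N-1)/2N$.*

When $m=N-1$ the payoffs are $0$ and $1$, and $\pi$ guarantees $(N-1)/2N$ against any opponent. The priors may be drawn independently, though from different distributions for different agents.

### 2.4. A lower bound on the size of the game

For $u,v\in[0,1]$ let
$$\Delta(u,v)=1-\sqrt{uv}-\sqrt{(1-u)(1-v)} .$$
This function is continuous and convex, and $\Delta(0,1)=1$. The number $\sqrt{2\Delta(u,v)}$ is the distance between the unit vectors $(\sqrt u,\sqrt{1-u})$ and $(\sqrt v,\sqrt{1-v})$. Write $u=\sin^2\phi$ and $v=\sin^2\psi$. Then $|v-u|\le|\sin(\psi-\phi)|$, which is at most this distance. Thus
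$$|\sqrt v-\sqrt u|\le\sqrt{2\Delta(u,v)},\qquad|v-u|\le\sqrt{2\Delta(u,v)}.\tag{7}$$

Put
$$\kappa_0=\frac{\log_2n}{N-1},\qquad \kappa=\begin{cases}\kappa_0&\text{with roles},\\ C\kappa_0\log_2(nN)&\text{without roles},\end{cases}$$
where $C$ is an absolute constant.

The next lemma is proved in the Appendix. It says that when $\kappa$ is small, no test can tell whether an observation has already been added to a record. It makes no assumption on how the agents choose their actions.

**Lemma.** *Let the records follow (1), with actions $a_i^t$ that are arbitrary functions of $E_0,\dots,E_{t-1}$. Let $g:\mathbb R^n\times\{1,\dots,n\}\to[0,1]$. Denote by $u_T$ and $v_T$ the averages of $g(S_i^t,a_j^t)$ and of $g(S_i^{t+1},a_j^t)$, taken over $t<T$ and both orderings $(i,j)$ of $E_t$. Then almost surely*
$$\limsup_{T\to\infty}\Delta(u_T,v_T)\le\kappa .$$

We apply it to FP with two tests.

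First take $g(x,c)=\Phi(x)-\Phi(x-e_c)$, which lies in $[0,1]$. The sum defining $v_T$ telescopes, so $v_T=V_T$. If $a$ is a best response to $x$, then $\Phi(x-e_c)\ge\Phi(x)-A_{ac}$, that is,
$$g(x,c)\le A_{ac}.\tag{8}$$
Hence $u_T\le U_T\le V_T=v_T$. The Lemma and (7) now bound both $V_T-U_T$ and $\sqrt{V_T}-\sqrt{U_T}$.

Next let $g(x,c)$ be the indicator of $\Phi(x)>\Phi(x-e_c)$. Suppose that a best response $a$ to $x$ earns $0$ against $c$. Then this indicator vanishes at $(x,c)$, by (8). If $a$ is not a best response to $x+e_c$, then
$$\Phi(x+e_c)>(A(x+e_c))_a=\Phi(x),$$
so the indicator equals $1$ at $(x+e_c,c)$.

Under persistent miscoordination we therefore have $u_T\to0$ and $v_T\to1$, which forces $\kappa\ge1$. With roles this reads $n\ge2^{N-1}$. Without roles it gives $\log n\ge c\sqrt N$ for an absolute constant $c>0$.

**Theorem 2.** *Consider FP in a symmetric game with $n$ strategies and payoffs in $[0,1]$, from any priors. Almost surely,*
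$$\limsup_{T\to\infty}\,(V_T-U_T)\le\sqrt{2\kappa},\qquad\limsup_{T\to\infty}\big(\sqrt{V_T}-\sqrt{U_T}\big)^2\le2\kappa .$$
*If persistent miscoordination has positive probability, then $n\ge2^{N-1}$ with roles, and $n\ge e^{c\sqrt N}$ without roles.*

By (2), on the event that $\Lambda^T$ converges to a symmetric equilibrium $p$, we have $\liminf U_T\ge p\cdot Ap-\sqrt{2\kappa}$ almost surely. In the game of Table 1, $\Phi\ge1/2$ on the simplex. So the long-run fraction of coordinated plays is at least $1/2-O(\sqrt{\log N/N})$, from any priors. This bound is for the finite process and needs no independence assumption.

### 2.5. Comparison of the bounds

Let $\ell(n,N)$ be the least number such that
$$\limsup_{T\to\infty}\big(\sqrt{V_T}-\sqrt{U_T}\big)^2\le\ell(n,N)$$
almost surely, for all games with at most $n$ strategies and payoffs in $[0,1]$, all priors and all tie-breaking rules.

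Suppose that $N\ge4$ and $n\ge N^2$. Let $m$ be the largest even integer not exceeding $\min(N-1,\frac12\log_2n)$. An $m$-regular graph on $N$ names exists, because $m$ is even. Moreover,
$$N2^m\le n,\qquad m\ge\tfrac14\min(N-1,\log_2n).$$
Letting $\eta\to0$ in Theorem 1 gives $\ell(n,N)\ge m/(2(N-1))$. The same examples have long-run regret $m/(2(N-1))$. Combining this with Theorem 2, we obtain the last result.

**Theorem 3.** *Let $N\ge4$ and $n\ge N^2$. There is an absolute constant $C'$ such that*
$$\tfrac18\min(1,\kappa_0)\le\ell(n,N)\le\begin{cases}2\min(1,\kappa_0)&\text{with roles},\\ C'\kappa_0\log_2n&\text{without roles}.\end{cases}$$
*With roles, the worst-case long-run regret over games with at most $n=n(N)$ strategies tends to zero as $N\to\infty$ if and only if $\log n=o(N)$.*

Two gaps remain. Without roles, we have placed the smallest game with persistent miscoordination only between $e^{c\sqrt N}$ and $N2^{N-1}$ strategies. Also, the quantity whose order we have found with roles is $\sqrt V-\sqrt U$. For the regret $V-U$ itself, when $n\ge N^2$ and $\kappa_0$ is small, our bounds are of orders $\kappa_0$ and $\sqrt{\kappa_0}$.

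## 3. Appendix: the entropy estimate

Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are taken with natural logarithms. We prove that
$$\Delta(\mathbb Eu_T,\mathbb Ev_T)\le\kappa+\epsilon_T,\tag{9}$$
where $\epsilon_T\to0$ depends only on $n$, $N$ and $T$.

This implies the Lemma. Divide time into blocks of length $T$. Given the past, each block is a process of the same kind with new priors. So the conditional mean of its pair of averages lies in the closed convex set $\{\Delta\le\kappa+\epsilon_T\}$. By the strong law for bounded martingale differences, almost surely all limit points of the running averages lie in this set. Now let $T\to\infty$.

We use two facts in both protocols. The first is that, after at most $t$ plays, a record has at most $(t+1)^n$ possible values. Its entropy is therefore at most $n\ln(t+1)$.

For the second, let $X$ be a random record, $c$ a random strategy, and $\sigma\in\{0,1\}$ an independent fair coin. Put
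$$J(X,c)=I\big(\sigma;\,(X+\sigma e_c,c)\big).$$
Let $P$ and $Q$ be the laws of $(X,c)$ and $(X+e_c,c)$. The binary entropy of $s$ is at most $2\ln2\sqrt{s(1-s)}$ (Lin 1991). Applied to the posterior law of $\sigma$, this gives $J\ge\ln2\,(1-\sum\sqrt{PQ})$. Split $\sum\sqrt{PQ}$ with the weights $g$ and $1-g$, and apply the Cauchy–Schwarz inequality to each part. The result is
$$J(X,c)\ge\ln2\cdot\Delta\big(\mathbb Eg(X,c),\ \mathbb Eg(X+e_c,c)\big).\tag{10}$$
If $\sigma$ is independent of $(X,c,W)$, then also
$$I(\sigma;X+\sigma e_c\mid W,c)=I\big(\sigma;(X+\sigma e_c,W,c)\big)\ge J(X,c).\tag{11}$$

**With roles.** Slow the process down. At each of $2T$ steps, draw an edge and a fair coin $\sigma$, and carry out the play only if $\sigma=1$. Fix a step. Let $X_i$ and $a_i$ be the records and actions before it, and $X_i'$ the records after it.

Let $G$ be a set of row records, and write $X_G=(X_i)_{i\in G}$. A play changes at most one member of $G$. Conditioning on the edge cannot increase entropy, so
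$$H(X_G')-H(X_G)\ge\frac1M\sum_{i\in G}\sum_{j}\Big[H(X_i+\sigma e_{a_j}\mid X_{G\setminus i})-H(X_i\mid X_{G\setminus i})\Big],$$
where $j$ runs over the neighbors of $i$. With $W=X_{G\setminus i}$ and $c=a_j$, inequality (11) gives
$$
\begin{aligned}
H(X_i+\sigma e_c\mid W)&\ge H(X_i+\sigma e_c\mid W,c)\\
&=H(X_i\mid W,c)+I(\sigma;X_i+\sigma e_c\mid W,c)\\
&\ge H(X_i\mid W)-I(X_i;c\mid W)+J(X_i,c).
\end{aligned}
$$
So each bracket is at least $J(X_i,a_j)-I(X_i;a_j\mid X_{G\setminus i})$.

Order the $N$ row records, and let $G_r$ consist of the first $r$. Let $\Psi$ be the average over all orders of $\sum_{r=1}^NH(X_{G_r})/r$, and define $\Psi'$ in the same way from $X'$. Given $G_r$, its last element is uniform in $G_r$. Hence $\Psi'-\Psi$ is at least the average over all orders of
$$\frac1M\sum_{i}\sum_j\big[J(X_i,a_j)-I(X_i;a_j\mid X_{<i})\big],$$
where $X_{<i}$ denotes the row records that precede $i$.

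For a fixed column record $j$, the chain rule gives
$$\sum_iI(X_i;a_j\mid X_{<i})\le H(a_j)\le\ln n .$$
There are $N$ column records and $M=N(N-1)$. Thus
$$\Psi'-\Psi\ge\frac1M\sum_i\sum_jJ(X_i,a_j)-\frac{\ln n}{N-1}.$$

Sum over the steps and use $0\le\Psi\le Nn\ln(2T+1)$. The average of $J(X_i,a_j)$ over steps and edges is then at most
$$\frac{\ln n}{N-1}+\frac{Nn\ln(2T+1)}{2T}.$$
The same holds with rows and columns exchanged.

Let $\bar u$ and $\bar v$ be the averages of $\mathbb Eg(X_i,a_j)$ and $\mathbb Eg(X_i+e_{a_j},a_j)$ over steps and ordered edges. By (10) and convexity, $\Delta(\bar u,\bar v)\le\kappa_0+o(1)$.

Each coin is independent of the current state and edge. So $2T\bar u$ is the expected sum of the values $g(X_i,a_j)$ over the plays actually carried out, and likewise for $\bar v$. The number of these plays is binomial, with mean $T$ and variance $T/2$. Therefore $\bar u$ and $\bar v$ differ from $\mathbb Eu_T$ and $\mathbb Ev_T$ by at most $T^{-1/2}$. Uniform continuity of $\Delta$ gives (9).

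**Without roles.** Now a play can change two members of $G$ at once, and we need a different argument. We use the original time scale. We may assume $N\ge5$, since $\Delta\le1$ and $C$ can be enlarged.

Introduce an observer who has no effect on the process. At each time $t<T$, independently of everything else, she is active with probability
$$\theta=\frac{2N}M=\frac4{N-1}.$$
When active, she picks an agent uniformly and notes that agent's current action as $Z_t$. Otherwise $Z_t=0$. We measure the entropy of the records given her *future* notes:
$$\Psi_t=\sum_iH(S_i^t\mid Z_t,\dots,Z_{T-1}).$$
Then $\Psi_0=0$ and $\Psi_T\le Nn\ln(T+1)$.

*Step 1: the notes reveal little about the matching.* Fix $t$, and put $W=(Z_{t+1},\dots,Z_{T-1})$ and $\mathcal F=(E_0,\dots,E_{t-1})$. Define
$$I_t=I(E_t;W\mid\mathcal F),\qquad L_{ij}=M\,\mathbb P(E_t=\{i,j\}\mid\mathcal F,W),\qquad L_{ii}=0.$$
With $\varphi(L)=L\ln L-L+1$, we have
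$$\frac1M\sum_{i,j}\mathbb E\varphi(L_{ij})=2I_t+\frac NM.\tag{12}$$
The times at which the observer is active are independent of the matching. By the chain rule,
$$\sum_{t<T}I_t\le I(E_0,\dots,E_{T-1};Z_0,\dots,Z_{T-1})\le\theta T\ln n.\tag{13}$$

*Step 2: the entropy after the play.* Fix $i$, and write $X=S_i^t$, $X'=S_i^{t+1}$ and $a_j=a_j^t$. Let $p(\cdot\mid W)$ be the conditional law of $X'$ on the lattice $S_i^0+\mathbb Z^n$.

Put $\gamma=N^{-2}$. Let $q(\cdot\mid W)$ be obtained from $p$ by running a simple random walk for $r$ steps, where $r\ge0$ has probability $(1-\gamma)\gamma^r$. Then
$$q(x\mid W)=(1-\gamma)p(x\mid W)+\frac\gamma{2n}\sum_{c,\pm}q(x\pm e_c\mid W).$$
So $q$ is positive, $q\ge(1-\gamma)p$, and the variables
$$F_j=\ln\frac{q(X+e_{a_j}\mid W)}{q(X\mid W)}$$
satisfy $|F_j|\le D:=\ln(2nN^2)$. They are functions of $(\mathcal F,W)$. With $B=-\mathbb E\ln q(X\mid W)$, we obtain
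$$H(X'\mid W)\ge-\mathbb E\ln q(X'\mid W)+\ln(1-\gamma)=B-\frac1M\sum_j\mathbb E[L_{ij}F_j]+\ln(1-\gamma).\tag{14}$$

*Step 3: the entropy before the play.* Let $k$ be an independent uniform agent, and put $c=a_k$. Then
$$H(X\mid Z_t,W)=(1-\theta)H(X\mid W)+\theta H(X\mid W,c),\qquad H(X\mid W)\le B.$$
We bound $H(X\mid W,c)$ in two ways. Put $q_0=q(\cdot\mid W)$ and $q_1=q(\cdot+e_c\mid W)$. Gibbs' inequality for the distribution $(q_0+q_1)/2$ gives
$$H(X\mid W,c)\le B-\mathbb E\ln\frac{1+e^{F_k}}2=B-\tfrac12\mathbb EF_k-\mathbb E\ln\cosh(F_k/2).$$

Next let $P_0$ and $P_1$ be the laws of $X$ and $X+e_c$ given $(W,c)$. Averaging the cross-entropy identities for $q_0$ and $q_1$, we find
$$H(X\mid W,c)=B-\tfrac12\mathbb EF_k-\tfrac12\mathbb E\big[\mathrm{KL}(P_0\|q_0)+\mathrm{KL}(P_1\|q_0)\big].$$
The sum in brackets is smallest when $q_0$ is replaced by $(P_0+P_1)/2$, and half of its expectation then equals $I(\sigma;X+\sigma e_c\mid W,c)$. By (11),
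$$H(X\mid W,c)\le B-\tfrac12\mathbb EF_k-J_i^t,\qquad J_i^t:=J(X,c).$$

Take the mean of the two bounds and use $\theta/2=N/M$:
$$H(X\mid Z_t,W)\le B-\frac NMJ_i^t-\frac1M\sum_j\mathbb E\big[F_j+\ln\cosh(F_j/2)\big].\tag{15}$$

*Step 4: comparison.* Put $\lambda=8+4D$. Since $\tanh y\ge y/(1+y)$ for $y\ge0$, we have $\ln\cosh y\ge y^2/(2+2|y|)$. Hence $\ln\cosh(F/2)\ge F^2/\lambda$ for $|F|\le D$.

For $L\ge0$ and $|s|\le1$, Young's inequality gives
$$(L-1)s\le\varphi(L)+e^s-1-s\le\varphi(L)+s^2 .$$
Taking $s=F/\lambda$ yields
$$\ln\cosh(F/2)-(L-1)F\ge-\lambda\varphi(L).$$

Subtract (15) from (14), apply this inequality, sum over $i$, and use (12):
$$\Psi_{t+1}-\Psi_t\ge\frac NM\sum_iJ_i^t-\lambda\Big(2I_t+\frac NM\Big)+N\ln(1-N^{-2}).$$
Let $\bar J$ be the average of $J_i^t$ over $i$ and $t$. Sum over $t$, and use (13), $N^2/M\ge2$ and $-N\ln(1-N^{-2})\le1/(N-1)$. We get
$$2\bar J\le\frac{\lambda(8\ln n+2)+1}{N-1}+\frac{Nn\ln(T+1)}T.\tag{16}$$

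Finally, let $\bar u$ and $\bar v$ be the averages of $\mathbb Eg(S_i^t,a_j^t)$ and $\mathbb Eg(S_i^t+e_{a_j^t},a_j^t)$ over $t<T$ and all $N^2$ pairs $(i,j)$. By (10) and convexity, $\Delta(\bar u,\bar v)\le\bar J/\ln2$.

Removing the pairs with $i=j$ turns $\bar u,\bar v$ into $\mathbb Eu_T,\mathbb Ev_T$, and changes each by at most $1/N$. Since $\sqrt\Delta$ is a metric and $\Delta(u,u')\le|u-u'|$,
$$\Delta(\mathbb Eu_T,\mathbb Ev_T)\le\frac{2\bar J}{\ln2}+\frac8N .$$
Together with (16) and $\lambda=O(\ln(nN))$, this proves (9) and the Lemma. ∎
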